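# Sliding Mode Control by Bisection: Sharp Sampling Limits under an Arbitrarily Varying Measurement Gain Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies fully actuated sampled systems $s_{k+1}=As_k+u_k+\eta_k$ whose $m$ sliding variables are observed only as $y_k=G_ks_k$. The matrix $A$ is known and nonsingular, and the input is unconstrained. The gain $G_k$ changes arbitrarily within a compact convex set of nonsingular matrices, which need not be positive definite. Let $H(A)$ be the sum of the logarithms of the moduli of the unstable eigenvalues of $A$. A controller that knows only bounds on the singular values over this set achieves exponential input-to-state stability whenever $H(A)<\ln(1+1/m)$, however close the set is to singularity. If the rows of the gain vary independently, as in an interval matrix, $H(A)<\ln 2$ suffices. The constant $\ln2$ is optimal, and the order $1/m$ is optimal even when the set is known. The controller uses a multidimensional bisection obtained from the Borsuk–Ulam theorem. Its cost is counted in samples, not in arithmetic operations. Applications are given to chattering suppression and to fixed points of contractions in arbitrary norms.

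## I. Introduction

Sliding mode control (SMC) drives a vector of sliding variables to zero in the presence of disturbances [2], [3]. In a multi-input system, a central difficulty is the uncertainty of the high-frequency gain matrix (HFGM). Feng et al. [1] removed the usual positive definiteness assumption. They wrote the gain as $M(I+F)Q$, bounded $F$ entrywise by a known matrix $\bar F$ with $\|\bar F\|<1$, and obtained the control from a nonlinear vector equation. Recent work treats constant matrices in a polytope [4] and arbitrary compact sets of time-invariant systems [5].

The method of [1] leaves two questions open. The first is what happens when the uncertain matrix stands between the state and the measurement. This occurs with an uncertain sensor, with an unknown sliding function, and whenever the equivalent control must be identified. The controller then cannot evaluate the gradient of a Lyapunov function, and the states compatible with one measurement generally form a nonconvex set. The second question is whether the control must become arbitrarily slow as the uncertainty approaches singularity.

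For quadratic stabilization under sector uncertainty, the admissible instability does vanish in that limit [6]. Data-rate theorems relate $H(A)$ to the capacity of a channel with a designed encoder [7], but an uncertain gain has no such encoder. Random scalar measurement gains were studied in [8].

The closest earlier results concern the number of evaluations needed to locate a point. Cutting-plane methods [9] handle Euclidean contractions [10]. Chen, Li, and Yannakakis [11] obtained, for the maximum norm, a bound polynomial in the dimension and in the logarithm of the accuracy. Haslebacher et al. [12] obtained $O(m^2)$ evaluations, times logarithmic factors, for all $\ell_p$ norms through a generalized centerpoint theorem. The balancing and centerpoint ideas used below come from [11] and [12]. The elimination of models by a majority query follows the halving argument used in [13].

In this paper, both questions are answered for fully actuated sampled systems with a known linear part and unconstrained input.

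1. For every compact convex set of nonsingular gains, a suitably placed measurement excludes a fraction $1/(m+1)$ of the candidate states. It excludes one half if the rows vary independently. The set itself need not be known. This gives the stability conditions $H(A)<\ln(1+1/m)$ and $H(A)<\ln2$, which do not involve the distance to singularity.
2. These conditions are sharp, the first in order and the second exactly. In particular, for $A=I$ and a known set, the worst-case number of samples per bit of accuracy is asymptotically $\Theta(m^2)$. Cutting-plane methods need only $O(m)$ in the Euclidean case.

Section II gives the model. Section III presents the controller and its limits, and Section IV gives two applications. The lemmas are proved in the Appendices.

*Notation.* The norm $\|\cdot\|$ is Euclidean or spectral, $[x]_i$ is the $i$-th element of $x$, and $[n]=\{1,\dots,n\}$. For a set $\mathcal G$ of matrices, $\mathcal Gz=\{Gz:G\in\mathcal G\}$. Lebesgue measure is denoted by vol. Finally, $H(A)=\sum\ln|\mu|$, where $\mu$ runs over the eigenvalues of $A$ with $|\mu|>1$, counted with multiplicity.

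## II. Prerequisite Knowledge

Consider
$$s_{k+1}=As_k+u_k+\eta_k,\qquad y_k=G_ks_k, \tag{1}$$
where all vectors belong to $\mathbb R^m$. A controller is a rule that determines $u_k$ from $y_0,\dots,y_k$.

System (1) arises by sampling $\dot s=A_cs+u+\eta$ with period $h$ and absorbing the matrix $\int_0^he^{A_ct}dt$, assumed nonsingular, into the input. Then $H(A)$ is $h$ times the sum of the positive real parts of the eigenvalues of $A_c$. A condition on $H(A)$ is therefore a condition on the sampling period. The usual sliding dynamics with bounded drift correspond to $A=I$.

**Assumption 1.** *The matrix $A$ is known and nonsingular, and $\|\eta_k\|\le\bar\eta$. The bound $\bar\eta$ need not be known.*

**Assumption 2.** *All $G_k$ belong to a compact convex set $\mathcal G$ whose matrices have their singular values in $[1/\kappa,1]$.*

The gains may depend on the past in any way. Every compact convex set of nonsingular matrices satisfies Assumption 2 after $y$ is rescaled.

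**Assumption 3.** *The controller knows $\kappa$ and a family $\mathfrak G$ of such sets with $\mathcal G\in\mathfrak G$.*

The family may consist of $\mathcal G$ alone or of all sets allowed by Assumption 2.

**Definition 1.** *A set of matrices is row-independent if it is the Cartesian product of its sets of rows. Put $\beta=1/2$ if all sets under consideration are row-independent, and $\beta=m/(m+1)$ otherwise.*

The uncertainty set of [1] becomes row-independent after multiplication by $M^{-1}$. Its matrices are nonsingular because the spectral radius of $F$ is at most $\|\bar F\|<1$.

## III. The Bisection Control Method

### A. Basic theories

**Lemma 1.** *Let $\mathcal K_1,\dots,\mathcal K_N$ be compact convex sets of nonsingular matrices. Let $\Omega_1,\dots,\Omega_N\subset\mathbb R^m$ be bounded measurable sets of total volume $V>0$. There exists $(x,\lambda)\ne0$, with $x\in\mathbb R^m$ and $\lambda\ge0$, such that for every $y\in\mathbb R^m$,*
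$$\sum_{i=1}^N\operatorname{vol}\{a\in\Omega_i:\ y\in\mathcal K_i(x+\lambda a)\}\le\beta V. \tag{2}$$

**Proof.** See Appendix A.

Property (2) is preserved when $(x,\lambda)$ is multiplied by a positive number.

The lemma will be applied to slightly enlarged sets. Let $\tau=1/(8\sqrt m\,\kappa)$. Choose $\mathcal G_1,\dots,\mathcal G_N\in\mathfrak G$ so that every member of $\mathfrak G$ is within Hausdorff distance $2\tau$ of one of them. A finite choice exists because the compact subsets of a bounded set of matrices form a totally bounded space. Define
$$\mathcal K_i=\mathcal G_i+\{E:\text{ every row of }E\text{ has norm at most }4\tau\}.$$
Since $\|E\|\le1/(2\kappa)$, these sets consist of nonsingular matrices. They are compact and convex, and they inherit row-independence.

Let $i_*$ be an index with $\mathcal G_{i_*}$ within $2\tau$ of the true set $\mathcal G$. Then
$$G\in\mathcal G,\quad s\ne0,\quad\|z-s\|\le\tau\|s\|\quad\Longrightarrow\quad Gs\in\mathcal K_{i_*}z. \tag{3}$$
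Indeed, $Gs=(G+E)z$ for $E=G(s-z)z^T/\|z\|^2$, and $\|E\|\le\tau/(1-\tau)\le2\tau$.

### B. Calculation of the control law

Fix a reduction factor $\vartheta\in(0,1)$. Let $b_n$ be the volume of
$$\{e:\|A^ke\|\le1,\ 0\le k\le n\},$$
divided by the volume of the unit ball. Suppose that an integer $n\ge1$ satisfies
$$N\beta^n\left(\frac{4\kappa}{\vartheta\tau}\right)^m<b_n, \tag{4}$$
and put $\alpha=\max_{0\le k\le n}\|A^k\|$.

The controller works in epochs. Time is counted from the start of the current epoch.

Step 1: Set $R=\kappa\|y_0\|$. If $R=0$, apply $u_0=0$ and start a new epoch at the next sample. Otherwise set $\Omega_i=\{a:\|a\|\le2R\}$ for $i\in[N]$, and set $x_0=0$ and $k=1$.

Step 2: Apply Lemma 1 to the sets $A^k\Omega_i$ to obtain $(x_k,\lambda_k)$. If all these sets have volume zero, take $(0,1)$. Rescale the pair so that
$$\max\{\lambda_k,\ \tau\|x_k\|/(6\alpha R)\}=1.$$

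Step 3: Apply $u_{k-1}=x_k-Ax_{k-1}$ and read $y_k$.

Step 4: Remove from each $\Omega_i$ all points $a$ with $y_k\notin\mathcal K_i(x_k+\lambda_kA^ka)$.

Step 5: If $\|y_k\|\le\vartheta\|y_0\|$ or $k=n$, start a new epoch at this sample. Otherwise increase $k$ and go to Step 2.

**Lemma 2.** *Under Assumptions 1–3, throughout an epoch,*
$$\|s_k\|\le7\alpha R/\tau+n\alpha\bar\eta. \tag{5}$$
*If $R>0$ and $R\ge R_*:=2\kappa n\alpha\bar\eta/(\vartheta\tau)$, the epoch ends with $\|y_k\|\le\vartheta\|y_0\|$.*

**Proof.** See Appendix B.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*
$$H(A)<\ln(1/\beta). \tag{6}$$
*Then (4) holds for all sufficiently large $n$. With $\vartheta=1/2$, the controller guarantees, for every initial state and all $k\ge0$,*
$$\|s_k\|\le\frac{14\alpha\kappa}{\tau}\,2^{-k/n}\|s_0\|+225\,n\kappa^2\left(\frac\alpha\tau\right)^3\bar\eta. \tag{7}$$
*For $A=I$ one has $\alpha=1$, and for any $\vartheta$ one may take*
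$$n=1+\left\lfloor\frac{\ln N+m\ln(32\sqrt m\,\kappa^2/\vartheta)}{\ln(1/\beta)}\right\rfloor. \tag{8}$$

**Proof.** Decompose $\mathbb R^m$ into the real invariant subspaces of $A$ that belong to the different eigenvalue moduli $r$. For each $\epsilon>0$, an estimate $\|A^ke\|\le C(r+\epsilon)^k\|e\|$ holds on the subspace with modulus $r$. The set defining $b_n$ therefore contains a direct sum of balls of radii $c\max\{1,r+\epsilon\}^{-n}$, where $c>0$ is independent of $n$. Hence
$$\liminf_{n\to\infty}n^{-1}\ln b_n\ge-H(A),$$
and (6) implies (4) for large $n$. For $A=I$ we have $b_n=1$, which gives (8).

Let $R_j$ be the value of $R$ in epoch $j=0,1,\dots$. If $R_j>0$ and $R_j\ge R_*$, Lemma 2 gives $R_{j+1}\le R_j/2$. Otherwise (5) gives $R_{j+1}\le8\kappa\alpha R_*/\tau$. Consequently,
$$R_j\le\max\{2^{-j}\kappa\|s_0\|,\ 8\kappa\alpha R_*/\tau\}.$$
Sample $k$ lies in an epoch with $j\ge k/n-1$. Substitution in (5), with $R_*=4\kappa n\alpha\bar\eta/\tau$, proves (7). □

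**Remark 1.** For $A=I$ and a known set, $N=1$. The epoch length is then $O(m^2\ln(2m\kappa/\vartheta))$, or $O(m\ln(2m\kappa/\vartheta))$ in the row-independent case. The matrices $M$, $Q$, and $\bar F$ of [1] may also be unknown. If their norms are bounded by a fixed polynomial in $m\kappa$, a grid in these $3m^2$ parameters gives $\ln N=O(m^2\ln(2m\kappa))$. All constants in (7) then remain polynomial in $m$ and $\kappa$.

**Remark 2.** When $\eta=0$ and $H(A)<\ln(1+1/m)$, even $\kappa$ is unnecessary. Run the controller on $y/l$, with $\kappa=l^2$, $\vartheta=1/2$, and the family of all admissible sets. Increase the integer $l$ whenever an epoch fails to halve the measurement. Assumption 2 holds for all large $l$, so $l$ eventually stops changing. Every later epoch halves the measurement, and its states are bounded by a fixed multiple of its first measurement. Thus $s_k\to0$.

**Remark 3.** No condition like (6) holds for an uncertain input gain. In the scalar case,
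$$\max_{g\in[1/\kappa,1]}|rs+gu|\ge|rs|\frac{\kappa-1}{\kappa+1}$$
for every $u$. The admissible instability on the input side therefore tends to zero as $\kappa\to\infty$.

### C. Limits of any controller

One might expect the loss of a factor $m$ in (6) to be an artifact of Lemma 1, since cuts through the centroid of a convex body always remove a constant fraction of its volume. The next lemma shows that the loss is unavoidable. It uses an opponent that answers adaptively, as in [9].

**Lemma 3.** *For each $m\ge3$ there exist a compact convex set $\mathcal G$ of nonsingular matrices, a number $\rho\in(0,1)$, and an integer*
$$T\ge m^2\ln(1/\rho)/4250$$
*with the following property. Given a closed ball of radius $R$, an opponent can answer $T$ adaptively chosen points $x$ with vectors $y$ so that the ball contains a closed ball of radius $\rho R$, every point $p$ of which satisfies*
$$y\in\mathcal G(x-p),\qquad\|x-p\|\ge\rho R$$
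*for all $T$ pairs $(x,y)$.*

**Proof.** See Appendix C.

**Theorem 2.** *Let $m\ge3$, take $\mathcal G$ and $\rho$ from Lemma 3, and let $A=rI$ with $r\ge1$ and $\eta=0$. For every controller, even one that knows $\mathcal G$, there are an initial state with $\|s_0\|\le1$ and gains $G_k\in\mathcal G$ such that*
$$\|s_k\|\ge\rho\,r^k\exp(-4250\,k/m^2),\qquad k\ge0. \tag{9}$$
*In particular, stabilization is impossible if $H(A)>4250/m$. For $A=I$, reducing the error by a factor $\vartheta$ requires $\Omega(m^2\ln(1/\vartheta))$ samples as $\vartheta\to0$.*

**Proof.** Write $s_k=r^k(x_k-p)$, where $p=-s_0$ and $x_k=\sum_{j<k}r^{-j-1}u_j$. The point $x_k$ is determined by earlier measurements, and $r^{-k}y_k=G_k(x_k-p)$.

Apply Lemma 3 to consecutive groups of $T$ samples, starting from the unit ball. The resulting nested closed balls have a common point $p$. This point is compatible with all the answers, and $\|x_k-p\|\ge\rho^{1+k/T}$. This proves (9). The remaining assertions follow from (9) and $H(A)=m\ln r$. □

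**Theorem 3.** *For every $m$ and every $r>2$, there is an interval set of nonsingular matrices for which no controller stabilizes (1) with $A=\operatorname{diag}(r,1,\dots,1)$ and $\eta=0$. Thus $\ln2$ in Theorem 1 cannot be increased.*

**Proof.** Choose $\gamma>0$ with $r(1-\gamma)>2$, and let
$$\mathcal G=\{\operatorname{diag}(g,1,\dots,1):\gamma\le g\le1\}.$$
Fix all but the first element of $s_0$.

Suppose that the possible values of $[s_k]_1$ contain a closed interval of length $\ell_k$. Take the longer of its nonnegative and nonpositive parts. By symmetry, write this part as $[p,q]$, with $p\ge0$ and $q-p\ge\ell_k/2$. The answer $[y_k]_1=\gamma q$ is compatible with all of $[\max\{p,\gamma q\},q]$. This interval has length at least $(1-\gamma)\ell_k/2$, and its points have modulus at least $\gamma\ell_k/2$.

Hence $\ell_{k+1}\ge r(1-\gamma)\ell_k/2$. The corresponding nested intervals of initial states have a common point, whose trajectory diverges. □

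**Remark 4.** Convexity cannot be dropped from Remark 1. Let $A=I$, let $\eta=0$, and let the gains be all matrices $cQ$ with $Q$ orthogonal and $c\in[1/2,1]$. Write $s_k=x_k+s_0$ with $\|s_0\|=1$. Any fixed answer of norm $(1+\|x_k\|)/2$ is compatible with every $s_0$ satisfying $x_k^Ts_0\ge-\|x_k\|/2$, and such states have $\|s_k\|\ge1/2$. The excluded spherical cap has relative measure at most $e^{-m/8}$ [15]. Exponentially many samples are therefore needed, although $\kappa=2$.

## IV. Applications

### A. Chattering suppression with an uncertain HFGM

Write the sliding dynamics of [1] as
$$\dot s=G(t)\big(u-u_{eq}(t)\big), \tag{10}$$
where $u_{eq}$ is the unknown equivalent control. Let $G(t)$ be measurable, with values in a known set $\mathcal G$ satisfying Assumption 2. Let $u_{eq}$ be Lipschitz with a known constant $L>0$.

**Theorem 4.** *Take $n$ from (8) with $N=1$ and $\vartheta=1/2$, and put $E=1000\,n\kappa^3\tau^{-3}Lh$. There is a controller that samples $s$ with period $h$, holds its output between samples, and ensures after a finite time that*
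$$\|u(t)-u_{eq}(t)\|\le5\kappa E,\qquad\|s(t)\|\le30\kappa^2Eh.$$
*Thus the chattering is $O(h)$ and the sliding error is $O(h^2)$, with constants polynomial in $m$ and $\kappa$.*

**Proof.** On $[2kh,(2k+1)h)$ apply a constant $v_k$, and let $y_k$ be the increment of $s$ divided by $h$. The average $\bar G_k$ of $G$ over this interval belongs to $\mathcal G$. Put $e_k=\bar G_k^{-1}y_k$. Then
$$\|e_k-v_k+u_{eq}(2kh)\|\le\kappa Lh.$$
It follows that
$$e_{k+1}=e_k+(v_{k+1}-v_k)+\eta_k,\qquad y_k=\bar G_ke_k,\qquad\|\eta_k\|\le4\kappa Lh.$$
Choose $v_{k+1}-v_k$ by Theorem 1. For large $k$, (7) gives $\|v_k-u_{eq}(t)\|\le E$ on $[2kh,(2k+2)h]$.

On the remaining intervals use the classical min–max direction. Let $s=s((2k+1)h)$, and let $\pi$ be the point of least norm in $\{G^Ts:G\in\mathcal G\}$. Apply $u=v_k-4\kappa E\pi/\|\pi\|$, or $u=v_k$ if $s=0$. By convexity,
$$s^TG\pi\ge\|\pi\|^2\ge\|\pi\|\|s\|/\kappa\qquad\text{for all }G\in\mathcal G.$$
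For large $k$, the increment $\Delta$ of $s$ over the next two periods therefore satisfies
$$s^T\Delta\le-2Eh\|s\|,\qquad\|\Delta\|\le6\kappa Eh.$$
Hence $\|s+\Delta\|\le\|s\|-Eh$ whenever $\|s\|\ge18\kappa^2Eh$. The norm at these sampling instants eventually stays below $24\kappa^2Eh$. The motion between them adds at most $6\kappa Eh$. □

### B. Nonlinear vector equations

**Theorem 5.** *Let $f:\mathbb R^m\to\mathbb R^m$ satisfy $f(x)\in\mathcal G(x-x^*)$ for all $x$, where $x^*$ is unknown and Assumptions 2 and 3 hold. From any $x_0$, a point with $\|f(x)\|\le\vartheta\|f(x_0)\|$ can be found using at most $n+1$ evaluations, with $n$ given by (8).*

*In particular, let $\Psi:\mathbb R^m\to\mathbb R^m$ be a contraction with known factor $q<1$ in any known norm. The residual $x-\Psi(x)$ can be reduced by the factor $\vartheta$ in that norm using*
$$O\!\left(m^2\ln\frac{2m}{(1-q)\vartheta}\right)$$
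*evaluations.*

**Proof.** For the first assertion, apply Lemma 2 with $s=x-x^*$, $A=I$, and $\eta=0$.

For the second, let $x^*$ be the fixed point. By the Hahn–Banach theorem, $\Psi(x)-x^*=F(x-x^*)$ for a matrix $F$ of rank at most one and induced norm at most $q$. John's theorem [15] provides coordinates in which the given norm lies between $\|\cdot\|$ and $\sqrt m\|\cdot\|$. The matrices $I-F$, with $F$ of induced norm at most $q$, form a compact convex set. Their singular values lie in $[(1-q)/\sqrt m,\,2\sqrt m]$. Rescale this set and apply the first assertion with $N=1$ and reduction factor $\vartheta/\sqrt m$. □

For maps on the whole space, this extends the $\ell_p$ result of [12] to every norm. Theorem 2 concerns varying gains and is not claimed as a lower bound for fixed contractions.

## V. Conclusion

For system (1), an arbitrarily varying measurement gain in a compact convex set of nonsingular matrices always supplies a definite amount of information per sample. The resulting universal bound on the admissible instability is exactly $\ln2$ for row-independent sets and of order $1/m$ for general convex sets. Neither bound depends on the distance to singularity, although the transient and disturbance constants do. The point in Lemma 1 is obtained by a topological argument, and its efficient computation remains open.

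## Appendix A

**Proof of Lemma 1**

Let $\mu$ be volume divided by $V$ on the disjoint union of the $\Omega_i$. Consider $\xi=(x,\lambda)$ on the unit sphere $S^m$. Replacing $(\xi,y)$ by $(-\xi,-y)$ leaves (2) unchanged, so the sign of $\lambda$ can be fixed at the end. We use the Borsuk–Ulam theorem [14]: every continuous odd map $S^m\to\mathbb R^m$ has a zero.

*General sets.* Choose open convex sets $\mathcal O_i\supset\mathcal K_i$ of nonsingular matrices. Define
$$W(\xi,y)=\{(i,a):a\in\Omega_i,\ y\in\mathcal O_i(x+\lambda a)\},$$
$$\Lambda(\xi)=\{y:\mu(W(\xi,y))>m/(m+1)\}.$$
It suffices to show that some $\Lambda(\xi)$ is empty.

We have $\Lambda(-\xi)=-\Lambda(\xi)$. Also $0\notin\Lambda(\xi)$, since $x+\lambda a=0$ for at most one $a$.

Moreover, zero is not in the convex hull of $\Lambda(\xi)$. Otherwise, by Carathéodory's theorem, it would be a convex combination of at most $m+1$ elements. Their sets $W$ have complements of measure less than $1/(m+1)$, so they have a common point $(i,a)$. The vector $z=x+\lambda a$ is nonzero, and convexity gives $0\in\mathcal O_iz$. This contradicts nonsingularity.

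For $y\ne0$, the set $\{G^{-1}y:G\in\mathcal O_i\}$ is open. By Fatou's lemma, $\{\xi:y\in\Lambda(\xi)\}$ is open as well. If no $\Lambda(\xi)$ is empty, finitely many of these sets, belonging to vectors $y_j$, cover $S^m$. Take a subordinate partition of unity $\phi_j$, and put
$$g(\xi)=\tfrac12\sum_j\big(\phi_j(\xi)-\phi_j(-\xi)\big)y_j.$$
This map is continuous and odd. Its value lies in the convex hull of $\Lambda(\xi)$, so it never vanishes. This contradicts the Borsuk–Ulam theorem.

*Row-independent sets.* For $z\ne0$, the set $\mathcal K_iz$ is a box that does not contain zero. Let $p_i(z)$ be its point of least norm, and put $q_i(z)=p_i(z)/\|p_i(z)\|_1$. The map $q_i$ is bounded, odd, and continuous away from zero.

Let $\operatorname{sgn}y$ be the vector of signs of $y$. If $y\in\mathcal K_iz$, every nonzero element of $p_i(z)$ has the same sign as the corresponding element of $y$. Thus $(\operatorname{sgn}y)^Tq_i(z)=1$. For all other $z\ne0$, this product is at least $-1$.

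By dominated convergence, the odd map
$$\xi\mapsto\int q_i(x+\lambda a)\,d\mu(i,a)$$
is continuous. At a zero of this map, multiplication by $(\operatorname{sgn}y)^T$ gives $0\ge w-(1-w)$, where $w$ is the measure of the pairs compatible with $y$. Hence $w\le1/2$. □

## Appendix B

**Proof of Lemma 2**

If $R=0$, then $s_0=0$ and (5) is immediate. Otherwise,
$$s_k=x_k+A^ks_0+w_k,$$
where $\|s_0\|\le R$, $\|x_k\|\le6\alpha R/\tau$, and $\|w_k\|\le n\alpha\bar\eta$. This proves (5).

Suppose that $R\ge R_*$ and that $\|y_k\|>\vartheta\|y_0\|$ for all $k\in[n]$. Put $\delta=\vartheta\tau R/(2\kappa)$. Then $\|w_k\|\le\delta$ and $\|s_k\|>2\delta/\tau$.

Take any $a=s_0+e$ with $\|A^ke\|\le\delta$ for $0\le k\le n$. This point initially belongs to $\Omega_{i_*}$. Put $z=x_k+\lambda_kA^ka$. There are two cases.

- If $\lambda_k=1$, then $\|z-s_k\|\le2\delta\le\tau\|s_k\|$.
- If $\lambda_k<1$, then $\|x_k\|=6\alpha R/\tau$. Hence $\|z-s_k\|\le4\alpha R$ and $\|s_k\|\ge4\alpha R/\tau$.

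In both cases (3) applies, so $a$ is never removed from $\Omega_{i_*}$. The final total volume is therefore at least $\delta^mb_n$ times the volume of the unit ball.

On the other hand, $A^k$ multiplies all volumes by the same positive number. By Lemma 1, each application of Step 4 multiplies the total volume by at most $\beta$. Thus $\delta^mb_n\le N\beta^n(2R)^m$, contrary to (4). □

## Appendix C

**Proof of Lemma 3**

Let $d=\lfloor m/3\rfloor$, so that $d\ge m/5$. Split $\mathbb R^m$ into three blocks of dimensions $d$, $d$, and $m-2d$. Let $1/\epsilon$ be an integer, sufficiently large in terms of $m$. The letter $C$ denotes constants that depend only on $m$.

The opponent keeps $d$ clusters of candidates
$$P_{j,a}=(e_j,a,0),\qquad j\in[d],\quad a\in X=\{0,\epsilon,\dots,1-\epsilon\}^d,$$
where $e_j$ is a coordinate vector. Each cluster holds $d\ln(1/\epsilon)$ units of information. The construction ensures that almost every query affects at most two clusters.

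### 1) A scrambling function

A *site* is a pair $\omega=(v,b)$, where $v\in\mathbb R^d$ is a probability vector and $b\in[0,1]^d$. Call it *$j$-admissible* if $1-[v]_j\ge\epsilon^2$. For such a site define
$$\zeta_j(\omega,a)=\frac{(v-e_j,\ b-a)}{1-[v]_j}\in\mathbb R^{2d}.$$
Its maximum norm is at most $\epsilon^{-2}$. Put $l=22d+1$.

We claim that there is a $C\epsilon^{-4}$-Lipschitz function $\psi:\mathbb R^{2d}\to[0,1]$, vanishing where the maximum norm exceeds $2\epsilon^{-2}$, with the following property.

(P) For no $j$ do there exist $j$-admissible sites $\omega_1,\dots,\omega_l$, at mutual distances at least $\epsilon^2$, and a set $X'\subset X$ with $|X'|\ge l^3$, such that every function $a\mapsto\psi(\zeta_j(\omega_i,a))$ has oscillation at most $\epsilon$ on $X'$.

Assign independent uniform values in $[0,1]$ to the points of $\epsilon^4\mathbb Z^{2d}$ of maximum norm at most $\frac32\epsilon^{-2}$. Assign zero to the other lattice points, and interpolate multilinearly. The Lipschitz and support conditions hold. Each value $\psi(\zeta_j(\omega,a))$ has a density bounded by $4^d$, since one vertex has interpolation weight at least $4^{-d}$. Values at points whose mutual distances in the maximum norm exceed $2\epsilon^4$ are independent.

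Call two points *close* if their distance in the maximum norm is at most $4\epsilon^4$. Two observations are needed.

- For a fixed site, the points $\zeta_j(\omega,a)$ are $\epsilon$-separated. A given point is therefore close to at most one of them.
- If $\|\omega-\omega'\|\ge\epsilon^2$, the points $\zeta_j(\omega,a)$ and $\zeta_j(\omega',a)$ are close for at most one $a$.

To verify the second observation, let $t,t'$ be the two denominators. Closeness for two values of $a$ would give $|1/t-1/t'|\le8\epsilon^3$. The identity $\omega-\omega'=t\zeta_j(\omega,a)-t'\zeta_j(\omega',a)$ would then give $\|\omega-\omega'\|_\infty\le12\epsilon^3$, a contradiction.

Suppose that (P) fails. The two observations allow us to select $a_1,\dots,a_l\in X'$ successively so that no two of the $l^2$ points $\zeta_j(\omega_i,a_r)$ are close. Indeed, at most $\binom l2+(l-1)l^2<l^3$ elements are excluded at any stage.

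Move the sites to an $\epsilon^{10}$-net of the $j$-admissible sites, of size at most $C\epsilon^{-20d}$. The points $\zeta_j$ move by at most $C\epsilon^6$, and the values of $\psi$ by at most $C\epsilon^2$. We obtain net sites and elements $a_r$ for which the $l^2$ arguments are more than $3\epsilon^4$ apart and
$$|\psi(\zeta_j(\omega_i,a_r))-\psi(\zeta_j(\omega_i,a_1))|\le2\epsilon\qquad\text{for all }i,r.$$
For a fixed choice, this event has probability at most $(C\epsilon)^{l(l-1)}$. There are at most $d(C\epsilon^{-21d})^l$ choices. The total probability is at most $C\epsilon^{dl}<1$, which proves the claim.

### 2) The set of gains

For $z=(z',z'',z''')$ define
$$\chi_j(z')=\max\Big\{0,\ -[z']_j-\max_{i\ne j}|[z']_i|\Big\},$$
$$\nu_j(z)=\chi_j(z')\,\psi\!\left(\frac{(z',z'')}{|[z']_j|}\right).$$
An empty maximum is zero, and $\nu_j(z)=0$ when $[z']_j\ge0$. The bound $\chi_j\le|[z']_j|$ and the support condition on $\psi$ show that $\nu_j$ is $C\epsilon^{-6}$-Lipschitz.

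Let $f_j$ be the $j$-th coordinate vector of the third block, and put
$$\Phi(z)=z+\epsilon^7\sum_{j=1}^d\big(\nu_j(z)-\nu_j(-z)\big)f_j.$$
Then $\Phi(tz)=t\Phi(z)$ for all real $t$, and $\Phi(z)-z$ is $\frac12$-Lipschitz. Define
$$\mathcal G=\{G:\ \|G\|\le1,\ \ \Phi(z)^TGz\ge\epsilon^{47}\|z\|^2\text{ for all }z\}.$$
This set is compact and convex, and its matrices are nonsingular.

We next show that, for $z_0\ne0$,
$$\Phi(z_0)^Ty\ge\epsilon^{15}\|z_0\|\|y\|,\quad\epsilon^{31}\le\frac{\|y\|}{\|z_0\|}\le3\epsilon^{16}\quad\Longrightarrow\quad y\in\mathcal Gz_0. \tag{11}$$
Normalize $\|z_0\|=1$, and write $r=\|y\|$ and $\sigma=\epsilon^{15}$. Decompose each $z$ as $tz_0+w$ with $\Phi(z_0)^Tw=0$. Then $|t|\le3\|z\|$ and $\|w\|\le4\|z\|$. The linear map $Gz=w/8+ty$ satisfies $Gz_0=y$ and $\|G\|\le1$. Furthermore,
$$\Phi(z)^Tw=(\Phi(z)-\Phi(tz_0))^Tw\ge\tfrac12\|w\|^2.$$
Using $r\le\sigma/36$, we obtain
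$$\Phi(z)^TGz\ge\frac{\|w\|^2}{16}+\sigma rt^2-\frac32r|t|\|w\|\ge\frac{\|w\|^2}{32}+\frac{\sigma rt^2}2\ge\frac{\sigma r}4\|z\|^2.$$
Since $\sigma r/4\ge\epsilon^{47}$, this proves (11).

### 3) The opponent's answers

The opponent maintains sets $X_j\subset X$, initially equal to $X$. After each answer it empties any set with fewer than $\epsilon^{-d/2}$ elements. For each query $x=(v,b,c)$, it finds a unit vector $y$ such that
$$y^T\Phi(x-P_{j,a})\ge\epsilon^{14}(1+\|x\|) \tag{12}$$
for all candidates that it retains.

If $\|x\|\ge6\sqrt{d+1}$, the choice $y=x/\|x\|$ works without removing anything. Assume from now on that $\|x\|<6\sqrt{d+1}$.

Let $D$ be the convex set of sites whose vector $v$ is supported on the nonempty clusters. If $(v,b)$ is at distance at least $\epsilon^{13}$ from $D$, a separating direction in the first two blocks gives (12), again without removing anything. Otherwise, move $(v,b)$ to the nearest site $\omega\in D$. This changes $\Phi$ by at most $\frac32\epsilon^{13}$. It therefore suffices to obtain a margin $\epsilon^{12}/C$ at the moved query.

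At this query the definition of $\Phi$ gives
$$\Phi(x-P_{j,a})=(v-e_j,\ b-a,\ c)+\epsilon^7\chi_j\,\psi(\zeta_j(\omega,a))f_j, \tag{13}$$
where $\chi_j=1-[v]_j-\max_{i\ne j}[v]_i$. The last term is read as zero if $\chi_j=0$. Call $j$ *heavy* if $[v]_j\ge\epsilon^2$. If at least three indices are heavy, then $\chi_j\ge\epsilon^2$ and the site is $j$-admissible for every $j$.

*Construction of a cut.* Suppose that a coordinate of (13) in the second or third block, with coordinate vector $e$, has the form $\gamma-g_j(a)$. Here $\gamma$ is independent of $(j,a)$, and $|g_j|\le1$. For each nonempty cluster, choose nonempty subsets $X_j^\pm\subset X_j$ and put $[t^\pm]_j=\max_{X_j^\pm}(\pm g_j)$. Put $[t^\pm]_j=0$ for empty clusters. The vectors $y^\pm=\pm e-(t^\pm,0,0)$ satisfy
$$(y^\pm)^T\Phi(x-P_{j,a})\ge\pm\gamma-v^Tt^\pm\qquad\text{for }a\in X_j^\pm.$$
The sum of the two right-hand sides is
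$$\Gamma=\sum_j[v]_j\Big(\min_{X_j^-}g_j-\max_{X_j^+}g_j\Big),$$
where the sum runs over the nonempty clusters. For one of the two signs, the opponent can therefore retain the corresponding subsets and obtain a unit vector with margin at least $\Gamma/(2\sqrt{d+1})$.

Call a function on a finite set *spread* if there are two subsets, each containing at least one eighth of the set, such that its values on one exceed its values on the other by at least $\epsilon$. If a function is not spread, its lower and upper $1/8$-quantiles differ by less than $\epsilon$. Its oscillation is then less than $\epsilon$ on more than three quarters of the set.

*Private cut.* Suppose that at least three indices are heavy and that $\psi(\zeta_j(\omega,\cdot))$ is spread on $X_j$ for a heavy $j$. Use the coordinate $f_j$ and the two spread subsets. For $i\ne j$ we have $g_i=0$, so those clusters are kept whole. Then
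$$\Gamma\ge\epsilon^2\cdot\epsilon^7\cdot\epsilon^2\cdot\epsilon=\epsilon^{12}.$$
Only $X_j$ shrinks,and by a factor of at most $8$.

*Shared cut.* Choose $j_0$ with $[v]_{j_0}\ge1/d$. As long as $|X_{j_0}|\ge\frac34\epsilon^{-d/2}$, some coordinate $[a]_i$ is spread on $X_{j_0}$. Otherwise every coordinate would take one value on more than three quarters of that set. By Markov's inequality, at least a quarter of the points would differ from these values in at most $d/3$ coordinates. This would give $|X_{j_0}|\le4\cdot2^d\epsilon^{-d/3}$, a contradiction.

Use this coordinate of the second block, so that $g_j(a)=[a]_i$. Take the spread subsets of $X_{j_0}$. Split every other heavy cluster at a median, including the median on both sides, and keep the remaining clusters whole. Then $\Gamma\ge\epsilon/d-d\epsilon^2$. Only heavy clusters shrink, each by a factor of at most $8$. The answer has margin $\epsilon/C$ and no component in the third block. It therefore remains valid for all later queries whose sites are within $\epsilon^2$ of $\omega$.

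The opponent applies the first of the following rules that is applicable.

1. If $\omega$ is within $\epsilon^2$ of the site of an earlier shared cut, repeat that answer.
2. If at most two indices are heavy, make a shared cut.
3. If a private cut is possible, make one.
4. Restrict each heavy $X_j$ to at least three quarters of its points, on which $\psi(\zeta_j(\omega,\cdot))$ has oscillation less than $\epsilon$. Then make a shared cut.

These rules establish (12) whenever a nonempty cluster remains.

### 4) The number of queries

The sites at which Rule 4 is used are $\epsilon^2$-separated. Since $\frac34\epsilon^{-d/2}\ge l^3$, property (P) shows that each cluster is affected by Rule 4 fewer than $l$ times. Each such use reduces it by a factor of at most $11$.

Before it is emptied, a cluster must therefore be affected by Rules 2 and 3 at least
$$\frac{(d/2)\ln(1/\epsilon)-l\ln11}{\ln8}>\frac d5\ln\frac1\epsilon$$
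times. Each use of these two rules affects at most two clusters. Hence a candidate $P$ survives
$$T=\left\lfloor\frac{d^2}{10}\ln\frac1\epsilon\right\rfloor$$
queries.

Let $\|p-P\|\le\epsilon^{15}$. For every query, (12) gives $y^T\Phi(x-p)\ge\frac12\epsilon^{14}(1+\|x\|)$, and hence
$$\tfrac13\epsilon^{14}(1+\|x\|)\le\|x-p\|\le C(1+\|x\|).$$
The opponent reports the vector $\epsilon^{30}(1+\|x\|)y$. By (11), this vector belongs to $\mathcal G(x-p)$.

All such points $p$ lie in the ball of radius $1/\epsilon$ about the origin. Translation and scaling give the assertion for any ball, with $\rho=\epsilon^{16}$. Finally, for small $\epsilon$,
$$T\ge\frac{d^2}{170}\ln\frac1\rho\ge\frac{m^2}{4250}\ln\frac1\rho.\qquad\square$$
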